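# Shrinkage Estimators that Dominate Least Squares under All Independent Finite-Variance Errors in Well-Spread Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-free guarantees for shrinkage in linear regression are usually proved for oracle estimators, or only asymptotically. We prove exact finite-sample guarantees for bona fide estimators. The errors are independent with zero means and finite variances, and their laws are otherwise unknown and may all differ. We give two closed-form estimators whose prediction risk is below that of ordinary least squares (OLS) for every coefficient vector and every such error law with some noise. The first needs at least three coefficients and leverages that are small relative to a spectral gap of the design. It recovers a fixed fraction of the gain of the oracle Stein estimator. The second needs the ratio of coefficients to observations to stay away from 0 and 1, and a hat matrix that is entrywise close to a multiple of the identity. It recovers a fraction of the oracle gain that tends to one as this entrywise distance vanishes, uniformly in the signal and the error laws. Some restriction on the design is unavoidable, and independence cannot be weakened to zero correlation.

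*Keywords and phrases:* Admissibility; Heteroskedasticity; Multivariate linear regression; Shrinkage estimation.

*JEL classification:* C13, C14, C21

## 1 Introduction

*Stein's Paradox* (Stein, 1956; James and Stein, 1961) implies that OLS can be improved at every parameter value when there are three or more coefficients and the errors are Gaussian with a common variance. Regression errors in applications are often skewed, heavy-tailed and heteroskedastic. The question is whether a uniform improvement survives in that setting.

Asimit et al. (2025) propose several distribution-free shrinkage estimators with this aim. Their *oracle* versions depend on the true parameters and beat OLS under second-moment assumptions alone. The *bona fide* versions plug in estimates, and are supported by fixed-dimension asymptotics and by experiments. Two matters remain open there: a finite-sample guarantee for an estimator that can be computed, and a theory for the *Kolmogorov setting*, in which the dimension is proportional to the sample size. We address both, and we also drop the assumption that the errors are identically distributed.

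There are reasons to expect that no such guarantee exists. If the signal has length $r$, the gain from Stein shrinkage is of order $r^{-2}$, whereas skewness changes the risk at order $r^{-1}$. Heteroskedasticity can confine the noise to one or two directions, where the Gaussian paradox disappears. Finally, the sample means of any number of unknown populations are jointly admissible.

The answer depends on the design, and we make three contributions. *First*, for connected designs with at least three coefficients and small enough leverage, we dominate OLS under all independent, centred, finite-variance errors (Theorem 1). *Second*, for incoherent designs in the Kolmogorov setting, we combine this domination with asymptotically the whole oracle gain in prediction risk (Theorem 2). *Third*, we show that the first result fails if any one of its conditions on dimension, connectedness, leverage and independence is dropped (Theorem 3).

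### 1.1 Literature Review

Exact domination is known for a given non-Gaussian law (Brown, 1966), for independent coordinates with information on their moments (Shinozaki, 1984), and simultaneously for spherically symmetric laws (Cellier et al., 1989). Fathi et al. (2022) obtain risk comparisons under quantitative conditions on Stein kernels or zero-bias distributions. The effect of skewness and kurtosis on Stein-rule regression estimators appears in the expansions of Ullah et al. (1983).

For unequal variances, scalar shrinkage needs the trace of the covariance matrix to exceed twice its largest eigenvalue (Bock, 1975), and a similar condition governs the asymptotic theory of Hansen (2016). Oracle inequalities for aggregation (Dalalyan and Salmon, 2012; Bellec, 2018; Bellec and Yang, 2019) have additive remainders. They do not imply domination, because the oracle gain tends to zero as the signal grows.

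In the opposite direction, Gutmann (1982) excludes the paradox on finite sample spaces, and Cohen and Kuo (1985) and Meeden et al. (1985) prove nonparametric admissibility results. We know of no earlier estimator that dominates OLS over all independent, centred, finite-variance errors.

Several of our tools are borrowed. The large constant in a denominator is from Stein (1956), the leave-one-out identity from Stein (1972), the unbiased variance estimators from Hartley et al. (1969), and the change of loss from Berger (1976). That residuals can improve a linear estimator under non-normality goes back to Kagan et al. (1965).

Section 2 states the results, Section 3 verifies their conditions for common designs, and Section 4 concludes. The proofs are in *SI Appendix* I.

## 2 Main Results

The following is our only assumption on the errors.

**Assumption 2.1.** *The design $X\in\Re^{n\times q}$ is fixed and has no zero row, and $\Sigma:=X^TX\succ0$. The response is $y=X\beta+\epsilon$, where $\epsilon_1,\dots,\epsilon_n$ are independent with $\mathbb E\epsilon_i=0$ and $\sigma_i^2:=\mathbb E\epsilon_i^2\in[0,\infty)$.*

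An intercept counts as one of the $q$ columns. Put $H=X\Sigma^{-1}X^T$, $M=I-H$, $h_i=H_{ii}$, $e=My$ and $r=\|X\beta\|$. The entrywise product is $\circ$, and $\delta_i$ is the $i$th standard basis vector. Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices. We set $0/0=0$.

The prediction risk is $\mathcal R(\widetilde\beta)=\mathbb E\|X(\widetilde\beta-\beta)\|^2$. The benchmarks are OLS and the oracle Stein (St) estimator of Asimit et al. (2025), both taken for this loss:
$$M_0^*:=\mathcal R(\widehat\beta^{OLS})=\sum_ih_i\sigma_i^2,\qquad M_1^*:=\min_{a\in\Re}\mathcal R(a\widehat\beta^{OLS})=M_0^*-\frac{(M_0^*)^2}{r^2+M_0^*}.$$

### 2.1 Designs with Small Leverage

Write the $i$th row of $X\Sigma^{-1/2}$ as $\sqrt{h_i}\,u_i^T$ with $\|u_i\|=1$, so that $\sum_ih_iu_iu_i^T=I_q$. Define $h=\max_ih_i$ and
$$\gamma:=1-\max\Big\{\sum_ih_i(u_i^TSu_i)^2:\ S=S^T,\ \operatorname{Tr}S=0,\ \|S\|_F=1\Big\}.\tag{2.1}$$
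This is the spectral gap of the Markov matrix $\Pi_{ij}=H_{ij}^2/h_i$. It is positive exactly when the design is *connected*, meaning that its rows cannot be split into two nonempty sets whose spans meet only at $0$ (see *SI Appendix* I.5).

For $z\in\Re^n$ let
$$Q(z)=\|z\|^2,\qquad V(z)=\sum_iz_i^2u_iu_i^T,\qquad m(z)=\sum_iz_i|z_i|u_i.$$
From the data compute $x=\Sigma^{1/2}\widehat\beta^{OLS}$, $\widehat\zeta_i=\sqrt{h_i}\,e_i$, $\widehat s=(M\circ M)^{-1}(e\circ e)$, and
$$\widehat N=\sum_ih_i\widehat s_i(I-u_iu_i^T),\qquad W=\sum_i\widehat\zeta_i\,u_i^{\otimes3}.$$
A tensor acts on a matrix by contraction, so that $W[V]=\sum_i\widehat\zeta_i(u_i^TVu_i)u_i$. The estimator is
$$\widetilde\beta^{(1)}=\widehat\beta^{OLS}-\rho_0\Sigma^{-1/2}g,\qquad g=\frac{\widehat Nx+\frac32\sqrt{BQ(\widehat\zeta)}\;m(\widehat\zeta)+A\,W[V(\widehat\zeta)]}{\|x\|^2+\|W\|^2+BQ(\widehat\zeta)}.\tag{2.2}$$

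**Theorem 1.** *There are universal constants $C_0,c_0,c_1,\rho_0>0$ with the following property. Let Assumption 2.1 hold with*
$$q\ge3,\qquad\gamma>0,\qquad h\le c_0\gamma^6,\tag{2.3}$$
*and take $A=10^4/\gamma$ and $B=C_0A^4$. Then (2.2) is well defined, and for every $\beta$ and all error laws,*
$$\mathcal R(\widetilde\beta^{(1)})\le M_0^*-c_1\gamma^4\,(M_0^*-M_1^*).\tag{2.4}$$
*In particular, the improvement on OLS is strict unless $\epsilon=0$ almost surely.*

Each term of the numerator in (2.2) has its own role.

- The first is Stein shrinkage in which the noise of observation $i$ causes no shrinkage along its own direction $u_i$. This cancels the skewness term of order $r^{-1}$.
- The second discounts large residuals, and its gain absorbs the remaining effect of skewness.
- The third is a step towards weighted least squares. It gains when the noise is concentrated in few directions, which is when Stein shrinkage fails.

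### 2.2 The Kolmogorov Setting

Condition (2.3) forces $q/n$ to be small, so larger ratios need another estimator. Let
$$\kappa=q/n,\qquad\eta=\max_{i,j}|(H-\kappa I)_{ij}|,\qquad\alpha=\eta^{1/12}.$$
We call the design *incoherent* when $\eta$ is small. Write $\operatorname{soft}(z,t)_i=\operatorname{sign}(z_i)(|z_i|-t)_+$, and define
$$\widetilde f=Hy-\tfrac{\kappa}{1-\kappa}e,\qquad b=\operatorname{soft}(\widetilde f,\alpha^3\|y\|),\qquad w=Hy-Hb/\kappa,\qquad v=\widetilde f-Hb/\kappa,$$
$$\widehat Q=\tfrac{\kappa}{1-\kappa}\|e\|^2,\qquad\Gamma=\tfrac{\kappa}{1-\kappa}(H\circ M\circ M)^{-1}\operatorname{diag}(1-h_i).$$
The estimator is determined by its fitted values:
$$X\widetilde\beta^{(2)}=Hy-\frac{\widehat Q\,w-H(e\circ e\circ\Gamma v)}{\|w\|^2+\alpha\|y\|^2}.\tag{2.5}$$
This is James–Stein shrinkage towards $Hb/\kappa$, a target built from the few very large entries of $X\beta$. The term with $\Gamma$ corrects for skewness.

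**Theorem 2.** *For each $\kappa_0\in(0,1/2)$ there are $\eta_0,C_1>0$, depending only on $\kappa_0$ and satisfying $C_1\eta_0^{1/12}<1$, with the following property. Let Assumption 2.1 hold with*
$$\kappa_0\le q/n\le1-\kappa_0,\qquad\eta\le\eta_0.\tag{2.6}$$
*Then (2.5) is well defined, and for every $\beta$ and all error laws,*
$$\mathcal R(\widetilde\beta^{(2)})\le M_1^*+C_1\eta^{1/12}\,(M_0^*-M_1^*).\tag{2.7}$$

The remainder in (2.7) is a fraction of the oracle gain itself. It therefore gives strict domination however strong the signal is, unless $\epsilon=0$ almost surely. No Lindeberg condition is needed.

Both theorems yield domination for the mean squared error of the coefficients.

**Corollary 1.** *Under the conditions of Theorem 1 or 2, let $\widetilde\beta$ be the corresponding estimator and let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma$. Then $\check\beta=\widehat\beta^{OLS}-\lambda_{\max}^{-1}\Sigma(\widehat\beta^{OLS}-\widetilde\beta)$ satisfies*
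$$\mathbb E\|\check\beta-\beta\|^2\le\mathbb E\|\widehat\beta^{OLS}-\beta\|^2-\lambda_{\max}^{-1}\big(M_0^*-\mathcal R(\widetilde\beta)\big).$$

### 2.3 When Is OLS Admissible?

**Theorem 3.** *Suppose that $\mathcal R(\widetilde\beta)\le\mathcal R(\widehat\beta^{OLS})$ for every $\beta$ and every error law in Assumption 2.1.*

*i) If $q\le2$, then $\widetilde\beta=\widehat\beta^{OLS}$ Lebesgue almost everywhere.*

*ii) If $X$ is a one-way layout, with any number of groups of any sizes, then $\widetilde\beta=\widehat\beta^{OLS}$.*

*iii) If $n=q+1$, then $\widetilde\beta=\widehat\beta^{OLS}$.*

*iv) If the inequality holds instead for all centred errors with covariance $\sigma^2I$, $\sigma\ge0$, then $\widetilde\beta=\widehat\beta^{OLS}$ for every design.*

Part i) is classical, and part ii) is the stepwise Bayes argument of Cohen and Kuo (1985) and Meeden et al. (1985). We include them to mark the limits of Theorem 1. The proof of part iii) also shows that the plug-in St estimator does not dominate OLS in prediction risk under Assumption 2.1, for any design with $n>q$.

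## 3 Examples

Conditions (2.3) and (2.6) involve only the design. When the design is random, Assumption 2.1 and the risks are understood conditionally on $X$.

**Proposition 1.**

*i) A connected design with $q\ge3$ satisfies (2.3) once it is replicated at least $c_0^{-1}\gamma^{-6}$ times.*

*ii) Fix $p\ge2$, and let each row consist of an intercept and $p$ covariates. If the covariate vectors are i.i.d. with a density and finite second moments, then almost surely (2.3) holds for all large $n$.*

*iii) Let the rows be i.i.d. centred Gaussian with a nonsingular covariance matrix, and let $3\le q\le(1-\kappa_0)n$. With probability tending to one, $\eta\le C\sqrt{\log n/n}$, and either (2.3) holds or (2.6) holds with a possibly smaller fixed $\kappa_0$.*

The $2\times2$ factorial design shows how much the design matters. With main effects only and one observation per cell, OLS is admissible by Theorem 3 iii). With enough replicates it is dominated under all independent, centred, finite-variance errors. If the interaction is added, the dimension rises from three to four, yet OLS is again admissible for every number of replicates, by Theorem 3 ii).

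## 4 Conclusions

For designs satisfying (2.3) or (2.6), Stein's paradox needs only independence, zero means and finite variances. Under (2.6), a bona fide estimator recovers almost all of the oracle Stein gain in prediction risk.

Our constants are very conservative, so the theorems establish what is possible and do not supply practical tuning values. Other designs remain to be classified, for example two simple regressions fitted to separate groups.

# Supplementary material

## I Proofs

We use $\Psi(s)=s^2/(r^2+Bs)$ for $s\ge0$, with $B=1$ in the proof of Theorem 2. This function is convex and increasing, $\Psi(s)/s$ is nondecreasing, and $\Psi(cs)\le\max(1,c^2)\Psi(s)$. Two ancillary lemmas are proved in *SI Appendix* I.6.

### I.1 Proof of Theorem 1

Here $C$ and the constants in $O(\cdot)$ are universal and do not depend on $C_0,c_0,\rho_0$. We take $C_0\ge1$ and $c_0\le1/12$, so that $B\ge A^4\ge10^{16}$ and $h\le1/12$.

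**Step 1: notation and comparisons.** Put $\theta=\Sigma^{1/2}\beta$, $\zeta_i=\sqrt{h_i}\,\epsilon_i$ and $Z=\sum_i\zeta_iu_i$. Then $\|\theta\|=r$, $x=\theta+Z$, and
$$\widehat\zeta_i=\zeta_i-h_i\langle u_i,Z\rangle,\qquad\|\widehat\zeta-\zeta\|^2\le h\|Z\|^2.$$
Hence $W=\sum_i\zeta_ib_i$, where $b_i=u_i^{\otimes3}-\sum_jh_j\langle u_j,u_i\rangle u_j^{\otimes3}$. With $a_j=\langle u_j,u_i\rangle$, the last sum has squared norm
$$\sum_{j,k}h_jh_ka_ja_k\langle u_j,u_k\rangle^3\le\sum_{j,k}h_jh_ka_j^2\langle u_j,u_k\rangle^2=1.$$
Thus $\|b_i\|\le2$.

Let $N(z)=Q(z)I-V(z)$. Regarding $\xi=(x,W)$ and $z$ as free variables, define
$$P(\xi,z)=N(z)x+\tfrac32\sqrt{BQ(z)}\,m(z)+AW[V(z)],\qquad D(\xi,z)=\|\xi\|^2+BQ(z),\qquad G=P/D.$$
Symbols without arguments are evaluated at the observed $\xi$ and at $z=\zeta$. We write $g=\widehat P/\widehat D$ for the fraction in (2.2), and $\widehat Q=Q(\widehat\zeta)$.

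Each $F\in\{Q,V,N,m\}$, with the Frobenius norm for $V$, satisfies
$$\|F(z)\|\le\|z\|^2,\qquad\|F(z)-F(z')\|\le\|z-z'\|(\|z\|+\|z'\|).\tag{I.1}$$
In particular, $\|P\|\le CAQ\sqrt D$ at all arguments.

Put $R=Q+\|Z\|^2+\|W\|^2$ and $\mathcal G=\mathbb E\Psi(Q)$. As a function of $\zeta$, $R$ is a squared Euclidean norm with $R(\delta_i)\le6$. Lemma 1 gives
$$\mathbb E\Psi(R)\le C\mathcal G.\tag{I.2}$$
We also have
$$\frac{RQ}{D}\le2\Psi(R),\qquad\frac{R\widehat Q}{\widehat D}\le4\Psi(R),\qquad\frac{2Q^2}{D}\ge\Psi(Q)-\frac{\Psi(R)}B.\tag{I.3}$$
The first two follow on cross-multiplying, from $r^2\le2\|x\|^2+2R$, $Q\le R$ and $\widehat Q\le2R$. For the third, use $D\le2(r^2+BQ+R)$ and
$$\Psi(Q)-\frac{Q^2}{r^2+BQ+R}\le\frac RB\cdot\frac Q{r^2+BQ}\le\frac{\Psi(R)}B.$$

Let $\zeta^{(i)}$ be $\zeta$ with its $i$th entry set to zero, and let $\xi_i=(x_i,W_i)=\xi-\zeta_i(u_i,b_i)$. Then $G(\xi_i,\zeta^{(i)})$ is independent of $\zeta_i$ and has norm at most $C\sqrt Q$. Therefore
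$$\mathbb E\langle Z,G\rangle=\mathbb E\sum_i(I_i+J_i),\tag{I.4}$$
where
$$I_i=\zeta_i\langle u_i,G(\xi,\zeta)-G(\xi_i,\zeta)\rangle,\qquad J_i=\zeta_i\langle u_i,G(\xi_i,\zeta)-G(\xi_i,\zeta^{(i)})\rangle.$$
We bound both sums pointwise, and may assume $Q>0$.

**Step 2: the terms $I_i$.** On the segment from $\xi$ to $\xi_i$, $\sqrt D$ changes by at most $3|\zeta_i|\le3\sqrt{D/B}$. So $D$ changes by at most a factor of two. Since $P$ is affine in $\xi$, the second derivative of $G$ in the direction $(u_i,b_i)$ is $O(AQD^{-3/2})$ on this segment. As $\sum_i|\zeta_i|^3\le Q^{3/2}$, the Taylor remainders sum to $O(AB^{-1/2}Q^2/D)$.

The first-order terms sum to
$$\frac{\operatorname{Tr}(VN)+A\big(\operatorname{Tr}V^2-\sum_jh_j(u_j^TVu_j)^2\big)}{D}-\frac2{D^2}\Big(x^TVP+\sum_i\zeta_i^2\langle u_i,P\rangle\langle W,b_i\rangle\Big).$$
In the second part, the last sum and the contribution of $AW[V]$ to $x^TVP$ give $O(AQ^2\|W\|D^{-3/2})=O(AB^{-1/2}RQ/D)$.

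Let $\lambda=\|V\|/Q$. Applying (2.1) to $V-(Q/q)I$ gives
$$\operatorname{Tr}V^2-\sum_jh_j(u_j^TVu_j)^2\ge\gamma\|V-(Q/q)I\|_F^2\ge\gamma(\lambda-\tfrac13)_+^2Q^2.$$
Further, $\operatorname{Tr}(VN)\ge(1-\lambda)Q^2$, and $\|m\|\le\sqrt\lambda\,Q$ by the Cauchy–Schwarz inequality. Also $\|VN\|\le\ell Q^2$, where $\ell=\max_{0\le s\le\lambda}s(1-s)$.

Write $2\|x\|^2/D=1+\cos\varphi$ with $\varphi\in[0,\pi]$. Then $2\|x\|\sqrt{BQ}/D\le\sin\varphi$, so
$$\frac2D\Big|x^TVNx+\tfrac32\sqrt{BQ}\,x^TVm\Big|\le\Big(\ell(1+\cos\varphi)+\tfrac32\lambda^{3/2}\sin\varphi\Big)Q^2\le\Big(\ell+\sqrt{\ell^2+\tfrac94\lambda^3}\Big)Q^2.$$
The remaining first-order terms are thus at least $Q^2/D$ times
$$1-\lambda-\ell-\sqrt{\ell^2+\tfrac94\lambda^3}+10^4(\lambda-\tfrac13)_+^2.$$
If $\lambda\le0.35$, this is at least $1-0.35-0.2275-0.385=3/80$. If $\lambda>0.35$, it is at least $-2+10^4/3600>3/80$. Hence
$$\sum_iI_i\ge\frac3{80}\frac{Q^2}D-\frac{CA}{\sqrt B}\frac{RQ}D.\tag{I.5}$$

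**Step 3: the terms $J_i$.** Put $t=\|\xi_i\|^2$, $Q_i=Q-\zeta_i^2$, $D_i=t+BQ\ge D/2$ and $D_i'=t+BQ_i$. We treat the three parts of $P$ in turn. If $Q_i=0$, then $G(\xi_i,\zeta^{(i)})=0$ and the three bounds below are immediate.

Since $N(\zeta)u_i=N(\zeta^{(i)})u_i$ and $D_i'\ge2\sqrt{tBQ_i}$, the first part of $J_i$ has absolute value at most
$$|\zeta_i|\,Q_i\sqrt t\,\frac{B\zeta_i^2}{D_iD_i'}\le\frac12\frac{\sqrt{BQ}\,|\zeta_i|^3}{D_i}.$$

With $\omega(s)=\sqrt{Bs}/(t+Bs)$, the second part equals
$$\tfrac32\Big(\omega(Q)|\zeta_i|^3+\zeta_i\langle u_i,m(\zeta^{(i)})\rangle\big(\omega(Q)-\omega(Q_i)\big)\Big).$$
Let $k=\sqrt{Q_i/Q}$. Then $k\le\omega(Q_i)/\omega(Q)\le1/k$, so
$$Q_i|\omega(Q)-\omega(Q_i)|\le Qk(1-k)\omega(Q)\le\tfrac12\zeta_i^2\omega(Q).$$
As $\|m(\zeta^{(i)})\|\le Q_i$, the second part is at least $\frac34\sqrt{BQ}\,|\zeta_i|^3/D_i$.

For the third part, $\|V/D_i-V(\zeta^{(i)})/D_i'\|_F\le2\zeta_i^2/D_i$ and $\|W_i\|\le3\sqrt R$. Altogether,
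$$J_i\ge\frac{|\zeta_i|^3}{D_i}\Big(\tfrac14\sqrt{BQ}-6A\sqrt R\Big)\ge-\frac{|\zeta_i|^3}{D_i}\cdot\frac{36A^2R}{\sqrt{BQ}}.$$
Thus $\sum_iJ_i\ge-72A^2B^{-1/2}RQ/D$. Combining this with (I.2)–(I.5), and fixing $C_0$ large enough, gives
$$\mathbb E\langle Z,G\rangle\ge\Big(\frac3{160}-\frac{CA^2}{\sqrt B}\Big)\mathcal G\ge\frac{\mathcal G}{60}.\tag{I.6}$$

**Step 4: from errors to residuals.** We have $M\circ M=I-2\operatorname{diag}(h_i)+H\circ H$. In the norm $\sum_ih_i|s_i|$, the operator $I-M\circ M$ has norm at most $3h$. So $\widehat s$ is well defined and $\|\widehat N-N(\widehat\zeta)\|\le4h\widehat Q$. With (I.1), this gives $\|\widehat N-N\|\le C\sqrt hR$.

When $\epsilon$ has a single nonzero entry, $\widehat s=\epsilon\circ\epsilon$ and $\widehat N=N$. Hence the cubic form
$$\Xi(\zeta)=\langle Z,(\widehat N-N)\theta\rangle$$
vanishes at every $\delta_i$, and satisfies $|\Xi|\le C\sqrt h\,rR^{3/2}$ everywhere. We compare it with $\mathcal E=\langle Z,g-G\rangle$.

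Suppose first that $R>r^2/B$. By (I.1), the local Lipschitz constant of $G$ in $z$ is at most $CA\sqrt{Q(z)/D(\xi,z)}\le CA/\sqrt B$. Replacing $N(\widehat\zeta)$ by $\widehat N$ changes the fraction by at most $2h\sqrt{\widehat Q/B}$. Therefore
$$|\mathcal E|\le CA\sqrt{h/B}\,R\le CA\sqrt{Bh}\,\Psi(R).$$

Suppose next that $0<R\le r^2/B$. Then $D,\widehat D\ge r^2/4$ and $\|P\|\le CrR$. Moreover,
$$|\widehat D-r^2|\le Cr\sqrt{BR},\qquad|\widehat D-D|\le CB\sqrt hR,\qquad\widehat P-P=(\widehat N-N)\theta+O(\sqrt{Bh}\,R^{3/2}).$$
Substituting in $g-G=(\widehat P-P)/\widehat D+P(D-\widehat D)/(D\widehat D)$ gives
$$\mathcal E=\Xi/r^2+O(\sqrt{Bh}\,R^2/r^2)=\Xi/r^2+O(\sqrt{Bh}\,\Psi(R)).$$
For $r>0$, Lemma 2 with threshold $r/\sqrt B$ gives
$$r^{-2}\big|\mathbb E[\Xi\,1\{R\le r^2/B\}]\big|\le C\sqrt{Bh}\;\mathbb E\min(R^2/r^2,R/B)\le C\sqrt{Bh}\;\mathbb E\Psi(R).$$
Hence $|\mathbb E\mathcal E|\le CA\sqrt{Bh}\,\mathcal G$. By (2.3), $A\sqrt{Bh}\le10^{12}\sqrt{C_0c_0}$. For small enough $c_0$, (I.6) then yields $\mathbb E\langle Z,g\rangle\ge\mathcal G/100$.

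**Step 5: conclusion.** Using $\|\widehat N\|\le2\widehat Q$, $A^2\le B$ and (I.3),
$$\|g\|^2\le C\frac{\widehat Q}{\widehat D}\Big(\widehat Q+\frac{A^2}B\|W\|^2\Big)\le C\Psi(R).$$
For small enough $\rho_0$, therefore,
$$M_0^*-\mathcal R(\widetilde\beta^{(1)})=2\rho_0\mathbb E\langle Z,g\rangle-\rho_0^2\mathbb E\|g\|^2\ge\rho_0\mathcal G/100.$$
Since $\mathbb EQ=M_0^*$, Jensen's inequality gives $\mathcal G\ge\Psi(M_0^*)\ge(M_0^*-M_1^*)/B$. This proves (2.4). ∎

### I.2 Proof of Theorem 2

Constants may now depend on $\kappa_0$, and $\eta_0$ is taken small enough. The notation is that of Section 2.2, and $B=1$.

**Step 1: preliminary bounds.** Put $f=X\beta$, $K=H-\kappa I$, $T=\|\epsilon\|^2$, $Q=\kappa T$, $\Delta=\epsilon^TK\epsilon$ and $t=\alpha^3\|y\|$. With $d=K\epsilon/(1-\kappa)$,
$$\widetilde f=f+d,\qquad\|H\epsilon\|^2=Q+\Delta,\qquad\widehat Q=Q-\tfrac\kappa{1-\kappa}\Delta.$$
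Write the fraction in (2.5) as $g=P/D$. The reduction in loss relative to OLS is $\mathcal L=2\langle\epsilon,g\rangle-\|g\|^2$.

The diagonal entries of $H\circ M\circ M$ are at least $\kappa_0^3/8$, and its off-diagonal absolute row sums are at most $\eta$. So $\Gamma$ exists and $\|\Gamma z\|_\infty\le C\|z\|_\infty$.

Since $\|\widetilde f\|\le C\|y\|$, the vector $b$ has at most $C\alpha^{-6}$ nonzero entries, and $\|b\|_1\le C\alpha^{-3}\|y\|$. We have $v=(\widetilde f-b)-Kb/\kappa$, and $\widetilde f-b$ is $\widetilde f$ clipped to $[-t,t]$. Hence $\|v\|_\infty\le2t$, and
$$\|P\|\le\widehat Q(\|w\|+Ct)\le(1+C\alpha^{5/2})\widehat Q\sqrt D,\qquad\|g\|^2\le CT/\alpha.\tag{I.7}$$

Let $t_0,b_0,w_0,v_0,D_0$ be the nonrandom values of these quantities at $\epsilon=0$. Then $w_0=v_0=f-Hb_0/\kappa$ and $\|w_0\|_\infty\le2t_0=2\alpha^3r$. Define
$$\ell=\langle\epsilon,w_0\rangle,\qquad R=T+\ell^2/t_0^2,\qquad J=\sup_{s\ge0}\Big|\sum_i\epsilon_i\operatorname{sign}(f_i)1\{|f_i|>s\}\Big|,$$
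$$\bar R=R+J^2+\big(|\Delta|+\|K\epsilon\|_\infty^2\big)/\eta.$$

Lemma 1 applies to each part of $\bar R$. Indeed, $R$ is a squared Euclidean norm with $R(\delta_i)\le5$. The seminorm $J$ is bounded by a maximum of partial sums, to which Doob's inequality applies. For independent random signs $\varsigma$,
$$\mathbb E\|K(\varsigma\circ a)\|_\infty^4\le3\sum_i\Big(\sum_jK_{ij}^2a_j^2\Big)^2\le3\eta^2\|a\|^4.$$
Part ii) of the lemma covers $\Delta$. Consequently,
$$\mathbb E\Psi(\bar R)\le C\,\mathbb E\Psi(T)\le C\,\mathbb E\Psi(Q).\tag{I.8}$$

Consider the cubic form
$$\Xi(\epsilon)=\widehat Q\,\ell-\langle H\epsilon,e\circ e\circ\Gamma w_0\rangle.$$
The definition of $\Gamma$ makes $\Xi(\delta_i)=0$ for every $i$. Also $|\Xi|\le C\alpha^3rT\sqrt R$. We will show that, pointwise,
$$\mathcal L\ge\Psi(Q)+\frac{2\Xi}{D_0}1\{R\le r^2/4\}-C\alpha\Psi(\bar R),\tag{I.9}$$
where the middle term is absent if $r=0$. We may assume $T>0$. Put $S^2=r^2+T$, and note that $T\bar R/S^2\le\Psi(\bar R)$.

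**Step 2: an exceptional case.** Suppose that $T>r^2/4$ and $|\Delta|>(1-\kappa)T/2$. Then $T\le C\eta\bar R\le C\eta\Psi(\bar R)$. Thus (I.7) gives $\mathcal L-\Psi(Q)\ge-CT/\alpha$, which implies (I.9).

In every other case $\|y\|\ge S/C$. This follows from $\|y\|\ge r-\sqrt T$ if $T\le r^2/4$, and from $\|y\|^2\ge\|e\|^2=(1-\kappa)T-\Delta$ otherwise. From now on, therefore, $D\ge\alpha S^2/C$.

**Step 3: the numerator.** Write $b-b_0=b'+b''$, where
$$b'=\operatorname{soft}(f+d,t)-\operatorname{soft}(f,t),\qquad b''=\operatorname{soft}(f,t)-\operatorname{soft}(f,t_0).$$
Each vector has at most $C\alpha^{-6}$ nonzero entries. The entries of $b'$ are bounded by $\|d\|_\infty\le C\alpha^6\sqrt{\bar R}$, and those of $b''$ by $|t-t_0|\le\alpha^3\sqrt T$. Integrating over the threshold gives $|\langle\epsilon,b''\rangle|\le|t-t_0|J$. Hence
$$|\langle\epsilon,b-b_0\rangle|\le C\alpha^3\bar R,\qquad\|b-b_0\|\le C\sqrt{\bar R},\qquad\|b-b_0\|_1\le C\alpha^{-3}\sqrt{\bar R}.$$
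These bounds give $\|v-w_0\|_\infty\le C\alpha^3\sqrt{\bar R}$, $\|w-w_0\|\le C\sqrt{\bar R}$, and
$$\langle\epsilon,w\rangle=\ell+Q+\Delta-\langle\epsilon,b-b_0\rangle-\langle K\epsilon,b-b_0\rangle/\kappa=\ell+Q+O(\alpha^3\bar R).\tag{I.10}$$
Therefore $\langle\epsilon,P\rangle=Q^2+\Xi+O(\alpha^3T\bar R)$. By (I.7), $\|P\|^2/D\le Q^2+C\alpha^{5/2}T\bar R$. It follows that
$$\mathcal L\ge\frac{Q^2+2\Xi}D-C\alpha\Psi(\bar R).\tag{I.11}$$

**Step 4: the denominator.** Since $\langle f,b\rangle\ge\|b\|^2-\|d\|_\infty\|b\|_1$,
$$\|f-Hb/\kappa\|^2=r^2+\frac{\|b\|^2-2\langle f,b\rangle}\kappa+\frac{b^TKb}{\kappa^2}\le r^2+C\alpha^3(r^2+\bar R).$$
Also $\|w\|^2=\|f-Hb/\kappa\|^2+2\langle\epsilon,w\rangle-\|H\epsilon\|^2$, and $|\ell|\le\alpha^3r\sqrt R$. With (I.10), this gives $D\le r^2+Q+C\alpha(r^2+\bar R)$. Hence
$$\frac{Q^2}D\ge\Psi(Q)-C\alpha\Big(\frac Q{r^2+Q}\Big)^2(r^2+\bar R)\ge\Psi(Q)-C\alpha\Psi(\bar R).$$

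If $R>r^2/4$, then $|\Xi|/D\le C\alpha^2TR/S^2\le C\alpha\Psi(\bar R)$.

If $R\le r^2/4$, then $|D-D_0|\le Cr\sqrt{\bar R}$ and $D,D_0\ge\alpha r^2/C$. In this case
$$|\Xi/D-\Xi/D_0|\le C\alpha T\bar R/r^2\le C\alpha\Psi(\bar R).$$
Together with (I.11), these bounds prove (I.9).

**Step 5: conclusion.** For $r>0$, Lemma 2 with threshold $r/2$ gives
$$D_0^{-1}\big|\mathbb E[\Xi\,1\{R\le r^2/4\}]\big|\le\frac{C\alpha^3r}{\alpha r^2}\,\mathbb E\min(R^2/r,rR)\le C\alpha^2\,\mathbb E\Psi(R).$$
By (I.8), (I.9) and Jensen's inequality, $\mathbb E\mathcal L\ge(1-C\alpha)\Psi(\mathbb EQ)$. Finally, $\mathbb EQ\ge\kappa M_0^*/(\kappa+\eta)$ and $\Psi(M_0^*)=M_0^*-M_1^*$. This proves (2.7). ∎

### I.3 Proof of Corollary 1

Put $a=\widehat\beta^{OLS}-\widetilde\beta$. The reduction in coefficient loss is
$$\lambda_{\max}^{-1}\Big(2(\widehat\beta^{OLS}-\beta)^T\Sigma a-\lambda_{\max}^{-1}a^T\Sigma^2a\Big).$$
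Since $\Sigma^2\preceq\lambda_{\max}\Sigma$, the bracket is at least the reduction in prediction loss achieved by $\widetilde\beta$. ∎

### I.4 Proof of Theorem 3

Write $g(y)=Hy-X\widetilde\beta(y)$. The hypothesis is $\mathbb E(\|g\|^2-2\langle H\epsilon,g\rangle)\le0$. Taking $\epsilon=0$ shows that $g=0$ on the column space of $X$.

*Part i).* Under standard Gaussian errors, OLS is admissible for $q\le2$ (Stein, 1956). If $g\ne0$ on a set of positive measure, the average of $\widetilde\beta$ and OLS would be strictly better than OLS, by strict convexity of the loss.

*Part ii).* Use induction on the number of distinct values within a group, summed over the groups. Fix $y^0$, and let $S_j$ be its set of values in group $j$. Let that group be i.i.d. on $S_j$ with probabilities $\pi_{js}$. By induction, $g(y)=0$ unless $y$ contains every value of every $S_j$.

Integrate the hypothesis against $\prod_{j,s}\pi_{js}^{-1}\,d\pi$. Each remaining $y$ receives a finite positive mass $c(y)$. Its posterior is a product of Dirichlet laws, under which $X\beta$ has mean $Hy$. The integral is therefore $\sum_yc(y)\|g(y)\|^2\le0$, and so $g(y^0)=0$.

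*Part iii).* For $f$ in the column space of $X$, let
$$\phi(t)=\|g(f+t\delta_i)\|^2-2t\,g_i(f+t\delta_i)\ge-t^2.$$
Let $\epsilon_i$ take the values $t$ and $-\lambda t$ with probabilities proportional to $\lambda$ and $1$, and let all other errors vanish. The hypothesis gives $\lambda\phi(t)+\phi(-\lambda t)\le0$, so $\phi(t)\le\lambda t^2$. Letting $\lambda\downarrow0$ shows that, for any design,
$$\|g(f+t\delta_i)\|^2\le2t\,g_i(f+t\delta_i).\tag{I.12}$$

Now let $n=q+1$, and let $\nu$ be a unit vector orthogonal to the columns of $X$. Whenever $\nu_i\ne0$, any $y$ can be written as $f+t\delta_i$ with $t=\langle\nu,y\rangle/\nu_i$. Multiplying (I.12) by $\nu_i^2$ and summing gives $\|g(y)\|^2\le2\langle\nu,y\rangle\langle\nu,g(y)\rangle=0$.

For the plug-in St estimator, $g$ is a positive multiple of $Hy$ whenever $e\ne0$. It violates (I.12) if $h_i<1$ and $f_i<-t<0$. This proves the remark after the theorem.

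*Part iv).* Write $y=f+z$, with $f$ in the column space and $z\ne0$ orthogonal to it. Extend $z$ to an orthogonal basis of vectors of equal length, each lying in the column space or in its orthogonal complement. Let $\epsilon$ be uniform on these vectors and their negatives. Its mean is zero and its covariance is a multiple of $I$. At every outcome either $g(f+\epsilon)=0$ or $H\epsilon=0$. Hence $\mathbb E\|g\|^2\le0$, and $g(y)=0$. ∎

### I.5 Proof of Proposition 1

We first justify the two descriptions of $\gamma$. Let $LS=(\sqrt{h_i}\,u_i^TSu_i)_i$ for symmetric $S$. Then $LL^*$ is similar to $\Pi$, and $L^*L$ fixes $I$. So $1-\gamma$ is the second largest eigenvalue of $\Pi$.

Moreover, $\|LS\|^2\le\sum_ih_i\|Su_i\|^2=\|S\|_F^2$, with equality only if every $u_i$ is an eigenvector of $S$. Thus $\gamma=0$ forces the design to be disconnected. Conversely, if the design is disconnected, then $H$ is block diagonal after reordering the rows, and $\Pi$ is reducible.

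*Part i).* Replicating $k$ times leaves (2.1) unchanged and divides $h$ by $k$.

*Part ii).* Finite second moments give $h\to0$ almost surely. Let $\chi$ be a row standardized to have $\mathbb E\chi\chi^T=I$. By the law of large numbers, the quadratic form in (2.1) converges almost surely to $\mathbb E[(\chi^TS\chi)^2/\|\chi\|^2]$. This limit is strictly below $\|S\|_F^2$ for every nonzero traceless $S$, because $\chi$ lies in any given proper subspace with probability zero. Hence $\gamma$ has a positive limit.

*Part iii).* Here $H$ is a uniformly random projection of rank $q$. Its $i$th row, without the diagonal entry, is $\sqrt{h_i(1-h_i)}$ times a uniform unit vector in $\Re^{n-1}$. Concentration on the sphere and a union bound give $\eta\le C\sqrt{\log n/n}$ with probability tending to one.

Represent the unit vector as a normalized Gaussian vector, and note that $\mathbb P(N(0,1)^2>1/19)>0.8$. Except with exponentially small probability, at least $3n/4$ of its squared entries exceed $1/(20n)$. If this holds for all rows and $h\le1/2$, then
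$$\sum_j\min(\Pi_{ij},\Pi_{kj})\ge1/80\qquad\text{for all }i,k.$$
So $\Pi$ contracts the oscillation of every vector by the factor $79/80$, and $\gamma\ge1/80$.

Since $h\le q/n+\eta$, condition (2.3) holds for large $n$ when $q/n\le\kappa_1:=c_0/(2\cdot80^6)$. Otherwise (2.6) holds for large $n$, with $\min(\kappa_0,\kappa_1)$ in place of $\kappa_0$. ∎

### I.6 Ancillary Results

Here $z\in\Re^n$ has independent centred coordinates with finite variances, and $\varsigma$ is an independent vector of independent random signs. All constants are universal.

**Lemma 1.** *i) Let $|\cdot|$ be a seminorm with $\mathbb E|\varsigma\circ a|^4\le\Lambda\|a\|^4$ for all $a\in\Re^n$. Then $\mathbb E\Psi(|z|^2)\le(1+16\Lambda)\,\mathbb E\Psi(\|z\|^2)$. For a Euclidean norm with $|\delta_i|^2\le6$, one may take $\Lambda=108$.*

*ii) If $|K_{ij}|\le1$ for all $i,j$, then $\mathbb E\Psi(|z^TKz|)\le C\,\mathbb E\Psi(\|z\|^2)$.*

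*Proof.* The symmetrization inequality states that $\mathbb EF(z)\le\mathbb EF(2\varsigma\circ z)$ for convex $F$. Apply it to $F=\Psi(|\cdot|^2)$, and use
$$\Psi(4|\varsigma\circ z|^2)\le\big(1+16|\varsigma\circ z|^4/\|z\|^4\big)\Psi(\|z\|^2).$$
For a Euclidean norm, $\mathbb E|\varsigma\circ a|^4\le3(\sum_ia_i^2|\delta_i|^2)^2$. This proves part i).

In part ii), the diagonal contributes at most $\|z\|^2$, so we may assume $K_{ii}=0$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $\mathbb EF(z^TKz)\le\mathbb EF(4z^TKz')$ for convex $F$, where $z'$ is an independent copy of $z$. Symmetrizing both vectors bounds the left side of part ii) by $\mathbb E\Psi(16|Y|)$, where $Y=(\varsigma\circ z)^TK(\varsigma'\circ z')$.

Given $z$ and $z'$, the second moment of $Y$ is at most $(\|z\|^2+\|z'\|^2)^2$. As in part i),
$$\mathbb E\Psi(16|Y|)\le257\,\mathbb E\Psi(\|z\|^2+\|z'\|^2)\le C\,\mathbb E\Psi(\|z\|^2).\qquad∎$$

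**Lemma 2.** *Let $|\cdot|$ be a Euclidean norm with $|a|\ge\|a\|$ for all $a$ and $|\delta_i|^2\le6$ for all $i$. Let $\Xi$ be a cubic form with $\Xi(\delta_i)=0$ for all $i$ and $|\Xi(a)|\le|a|^3$ for all $a$. Then, for every $t>0$,*
$$\big|\mathbb E[\Xi(z)1\{|z|\le t\}]\big|\le C\,\mathbb E\min(|z|^4/t,\;t|z|^2).$$

*Proof.* By scaling, take $t=1$, and put $\Theta=\mathbb E\min(|z|^4,|z|^2)$. The left side is at most $1$, so assume $\Theta\le1$.

Let $\mu_i=\mathbb E[z_i1\{|z_i|\le1\}]$ and $\widetilde z_i=z_i1\{|z_i|\le1\}-\mu_i$. Every monomial of $\Xi$ contains some variable to the first power, so $\mathbb E\Xi(\widetilde z)=0$. Since $z$ is centred,
$$|\mu|\le\sqrt6\,\|\mu\|_1\le\sqrt6\sum_i\mathbb E[z_i^21\{|z_i|>1\}]\le\sqrt6\,\Theta.$$

On $\{|z|\le1\}$ we have $\widetilde z=z-\mu$. By polarization, $\Xi$ has a universal Lipschitz constant on the ball of radius $4$. Hence $|\Xi(z)-\Xi(\widetilde z)|\le C\Theta$ on this event.

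On the complement,
$$\mathbb E[|\Xi(\widetilde z)|1\{|z|>1\}]\le\mathbb P(|z|>1)+\mathbb E|\widetilde z|^4\le\Theta+C(\mathbb E\|z\|^2)^2+C\sum_i\mathbb E[z_i^41\{|z_i|\le1\}].$$
Here $\mathbb E\|z\|^2\le\sqrt\Theta+\Theta$, and the last sum is at most $\mathbb E\min(\|z\|^4,\|z\|^2)\le\Theta$. The right side is therefore at most $C\Theta$. Combining the two events with $\mathbb E\Xi(\widetilde z)=0$ proves the lemma. ∎
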